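# Set based velocity shaping for disturbed robotic manipulators via a planar game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reach-avoid control of a fully actuated $N$-link manipulator that starts on a prescribed path and must stay within a distance $\varepsilon$ of it over a bounded horizon, under torque limits. The model is Lipschitz, and its forward dynamics are affine in a disturbance that varies arbitrarily in a convex compact set. We show that this $2N$-dimensional differential game is equivalent to an explicit finite game in the phase plane, up to a margin of order $\varepsilon^{1/3}$ in the limits, constraints and target. No causal controller does better than the relaxed planar game, and a sufficiently fast sampled state feedback does as well as the tightened one. For known inertia, a sampling period $h$ costs a further margin of order $h^2/\varepsilon$, and the problem is decided to accuracy $O(\varepsilon^{1/3})$ in a number of operations polynomial in $N$ and $1/\varepsilon$. This exponent is a computational threshold: with state-dependent torque limits, accuracy $\varepsilon^{1/3+\beta}$ is NP-hard for every $\beta>0$. Finally, we consider known inertia and static constraints with positive speeds, no islands and a strictly admissible target. There one feedback is, up to the same margins, the fastest safe controller for all position-dependent disturbances with a given Lipschitz bound simultaneously.

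## I. Introduction

A manipulator that works near people has to keep its safety guarantees when friction, contact forces and payload differ from the model. The standard way to make such a robot fast is to fix a path and shape the velocity along it [1]–[3]. The dynamics then project to a double integrator, whatever the number $N$ of links.

McGovern, Athanasopoulos and McLoone [4] recast this step as a reach-avoid problem. They write the path acceleration as $D(x)+\lambda(A(x)-D(x))$, where $D$ and $A$ are its extreme values and $\lambda\in[0,1]$ is an *actuation level*. The resulting order between trajectories yields a set of safe states and families of feedback controllers.

The projection presumes an exact model and a robot that never leaves the path. Once a disturbance acts, the robot does leave it, and torque spent on returning is unavailable for braking. The problem becomes a differential game with $2N$ states. Hamilton–Jacobi methods [5] and robustly complete abstractions [6] treat such games on grids of size exponential in the dimension. The reduction in [7] avoids this, but it needs stable fast dynamics, and the motion across the path is not stable.

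Established approaches for manipulators construct particular controllers. In [8], [9] the motion is planned with torque held in reserve. On-line time scaling [10] and priority for the normal directions [11] adapt the speed, but may run out of admissible inputs. Pham and Pham [12] guarantee feasibility using accelerations that are admissible for all perturbations at once, and conjecture that the greedy law is the fastest in their class. We know of no earlier bound on what an arbitrary full-state controller can gain over these planar constructions.

We therefore ask: from which states can *some* causal controller complete the task under every disturbance, and how accurately can these states be computed when $N$ is large? Our setting is a fully actuated robot that starts on the path, with Lipschitz data, a bounded horizon and a convex set of disturbances entering affinely (Assumptions 1–3).

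1. **The game is planar** up to a margin $O(\varepsilon^{1/3})$, where $\varepsilon$ is the path tolerance, provided sampling is fast enough (Theorem 1). The template of [4] survives with worst-case bounds $A$ and $D$. Where these cross, the actuation level passes from the controller to the disturbance. Deadlines, known moving obstacles, islands, stops and zero-inertia points are allowed.
2. **The exponent $1/3$ is a threshold.** For known inertia the planar game attains it in polynomially many operations (Corollary 1). With state-dependent torque limits, any larger exponent is NP-hard (Theorem 2).
3. **One feedback is the fastest.** For static constraints with positive speeds, no islands and a strictly admissible target, two curves describe the set. If the inertia is also known, a greedy feedback is, up to the margins, as fast as every safe controller under each Lipschitz disturbance profile (Theorem 3).

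**Illustrative Example 1.** Let $\ddot q=\tau+\theta(1,1)^\top$ with $|\tau_i|\le1$ and $|\theta|\le w<1$. Consider a path point with first derivative $(1,1)^\top$ and second derivative $(1,-1)^\top$. At path speed $v$, the acceleration $u$ is admissible if $|u-\theta|\le1-v^2$. One $u$ serves all disturbances only when $v^2\le1-w$. Each disturbance has its own admissible $u$ whenever $v^2\le1$. Between these speeds the disturbance can push the robot along the path, but need not push it off.

The proofs build on the guide and extremal aiming constructions of Krasovskii and Subbotin [13], whose theory also suggests the form of the limit $\varepsilon\to0$. The two-way comparison is in the spirit of alternating bisimulation [14]. Our torque laws adapt time-delay estimation [15] and response-based approachability [16], [17].

Section II states the problem and Section III introduces the planar game. Section IV relates its plays to motions of the robot. Section V contains the main theorem and the complexity results, and Section VI the controllers. Section VII shows that the margins are needed, and Section VIII concludes. All proofs are in the Appendix.

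## II. Preliminaries

<u>Notation</u>: We write $\|\cdot\|$ for the maximum norm and the norms it induces, and $|\cdot|_2$ for the Euclidean norm. For a set $\mathcal X$ and $\delta\ge0$, $\mathcal X^{\delta}$ is its closed $\delta$-neighbourhood, and $\mathcal X^{-\delta}$ is the set of points whose closed $\delta$-ball lies in $\mathcal X$.

The manipulator has state $z=(q,\dot q)\in\mathbb R^{2N}$ and obeys
$$M_L(q,\theta)\ddot q+n_L(z,\theta)=\tau,\qquad \tau^{\min}(z)\le\tau\le\tau^{\max}(z).\tag{1}$$
The disturbance $\theta(\cdot)$ is any measurable function with values in a convex compact subset $\Theta$ of a Euclidean space. The forward dynamics are $F(z,\tau,\theta)=M_L^{-1}(\tau-n_L)$. Fix a constant $K\ge2$.

**Assumption 1.** The functions $M_L$, $M_L^{-1}$, $n_L$, $\tau^{\min}$, $\tau^{\max}$ are bounded by $K$ and $K$-Lipschitz, and $F$ is affine in $\theta$.

We say the inertia is *known* if $M_L$ does not depend on $\theta$. This case covers external forces and uncertain coefficients of Lipschitz friction laws. The general case also covers the convex hull of the forward dynamics of finitely many rigid-body models.

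**Assumption 2.** The path $\gamma:\mathbb R\to\mathbb R^N$ and a progress map $\pi:\mathbb R^N\to\mathbb R$ are $C^2$, with $\pi(\gamma(s))=s$. Their first two derivatives are bounded by $K$, and $\gamma''$ is $K$-Lipschitz.

Only values near the relevant piece of the path, at bounded speeds, matter in these assumptions. For a regular embedded $C^3$ arc, $\pi$ can be the nearest-point parameter. The *path state* and the *deviation* are
$$x=(s,v),\quad s=\pi(q),\quad v=\dot s,\qquad y=q-\gamma(s).$$
Conversely, $x$ determines the on-path state $z(x)=(\gamma(s),\gamma'(s)v)$.

**Assumption 3.** The target and the constraint set are closed sets $\mathcal X_T\subseteq\mathcal X\subseteq[-K,K]^3$ of triples $(t,s,v)$.

**Definition 1.** A *controller* from $x_0$ assigns to each disturbance a motion starting at $z(x_0)$, so that the motion up to time $t$ depends only on the disturbance up to time $t$. It is *safe* if every such motion has a first time $t^*\ge0$ with $(t^*,x(t^*))\in\mathcal X_T$, and on $[0,t^*]$ satisfies (1), $(t,x(t))\in\mathcal X$ and $\|y(t)\|\le\varepsilon$.

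The *maximal reach-avoid set* $\mathcal R_\varepsilon$ consists of all $x_0$ that have a safe controller. Its subset $\mathcal R_{\varepsilon,h}$ is obtained by requiring the torque on each interval $[jh,(j+1)h)$ to be constant and determined by $z(0),z(h),\dots,z(jh)$.

The controllers defining $\mathcal R_\varepsilon$ may have memory and may even measure the current disturbance. Assumptions 1–3 hold throughout. Constants $C$, and those in $O(\cdot)$, depend only on $K$. The symbol $\Gamma$ denotes a sufficiently large constant, chosen after them, that also depends only on $K$.

## III. Control parameterisation under disturbances

Moving on the path with acceleration $u$ requires the torque
$$\tau(x,u,\theta)=M_L(\gamma(s),\theta)\big(\gamma'(s)u+\gamma''(s)v^2\big)+n_L(z(x),\theta).$$
Its $2N$ *slacks*, the entries of $\tau-\tau^{\min}$ and $\tau^{\max}-\tau$ at $z(x)$, have the form $G_i(x,u,\theta)=a_i(x,\theta)u+c_i(x,\theta)$. For a margin $\delta$ of either sign, define the interval
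$$\mathcal U_\delta(x,\theta)=\{u:\ G_i(x,u,\theta)\ge-\delta\text{ for all }i\}.$$
Let $\mathcal C_\delta$ be the set of $x$ at which this interval is nonempty for every $\theta\in\Theta$. On $\mathcal C_\delta$ put
$$D_\delta(x)=\sup_{\theta\in\Theta}\min\mathcal U_\delta(x,\theta),\qquad A_\delta(x)=\inf_{\theta\in\Theta}\max\mathcal U_\delta(x,\theta).\tag{2}$$
One acceleration serves all disturbances exactly when $D_\delta\le A_\delta$. We require neither this inequality nor continuity of the two functions. The next lemma takes the place of continuity.

**Lemma 1.** There is $L=O(1)$ with the following property. Let $\|x\|,\|x'\|\le K+3$, $\|x'-x\|\le r$, $\delta\le2$ and $\delta'\ge\delta+Lr$. If $u\in\mathcal U_\delta(x,\theta)$, then $|u|\le L$ and $[u-r,u+r]\subseteq\mathcal U_{\delta'}(x',\theta)$. In particular, $x\in\mathcal C_\delta$ implies
$$x'\in\mathcal C_{\delta'},\qquad D_{\delta'}(x')\le D_\delta(x)-r,\qquad A_{\delta'}(x')\ge A_\delta(x)+r.$$

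**Proposition 1.** Let the inertia be known.

(i) Membership of $x$ in $\mathcal C_\delta$, and the values (2), are obtained from $O(N^2)$ linear minimisations over $\Theta$.

(ii) Suppose $n_L=n_0(z)-\theta$, $\Theta=\prod_i[-w_i,w_i]$ and $2w_i\le\tau_i^{\max}-\tau_i^{\min}+2\delta$. Then $\mathcal C_\delta$, $D_\delta$, $A_\delta$ are those of the undisturbed robot with both limits of joint $i$ tightened by $w_i$.

**Definition 2.** The *planar game* with round length $\eta$ and margin $\delta$ starts at $x_0$. In round $k$, at position $x_k=(s_k,v_k)$, the controller wins if $(k\eta,x_k)\in\mathcal X_T^\delta$. Failing that, it loses if $(k\eta,x_k)\notin\mathcal X^\delta$ or $x_k\notin\mathcal C_\delta$. Otherwise
$$u_k=D_\delta(x_k)+\lambda_k\big(A_\delta(x_k)-D_\delta(x_k)\big),\qquad x_{k+1}=\big\lfloor x_k+\eta(v_k,u_k)\big\rfloor,\tag{3}$$
where $\lfloor\cdot\rfloor$ rounds down to the lattice $\eta^2\mathbb Z^2$. The level $\lambda_k\in[0,1]$ is chosen **by the controller if $D_\delta(x_k)\le A_\delta(x_k)$, and by the disturbance otherwise**. The set of $x_0$ from which the controller has a winning policy is $\mathcal P_\delta$.

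## IV. Ordering properties of plays and motions

Whoever owns $\lambda_k$, each player can enforce a one-sided bound of its choice:
$$\text{controller: } u_k\le D_\delta\ \text{ or }\ u_k\ge A_\delta;\qquad \text{disturbance: } u_k\ge D_\delta\ \text{ or }\ u_k\le A_\delta.\tag{4}$$
Speeds are totally ordered, so such bounds suffice to keep two systems together. We use this first to turn any safe controller into a policy.

**Proposition 2.** Let $\eta\ge\varepsilon^{1/3}$ and $\Gamma\eta\le\delta\le1$. A safe controller from $x_0$ yields a winning policy from $x_0$ with margin $\delta$. It also yields one from the state $x(t_0)$ of any of its motions, for $t_0\le t^*$, if the clock of the game starts at $t_0$.

The difficulty is that a controller can store velocity across the path and exchange it for velocity along the path when the disturbance changes. The proof times the changes of the disturbance so that these gains cannot accumulate.

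For the other direction, let $\eta$ be a multiple of $h$. Round $k$ is the time interval $[k\eta,(k+1)\eta]$, and sample $j$ is $[jh,(j+1)h)$.

**Definition 3.** A *reference generator* with reserve $\delta$ selects, at the start of round $k$, a state $x_k\in\mathcal C_{-\delta}$ with $\|x_k\|\le K+1$. At each sample $j$ of that round it receives an arbitrary $\hat\theta_j\in\Theta$ and returns $u_j^r\in\mathcal U_{-\delta}(x_k,\hat\theta_j)$. The reference $x^r=(s^r,v^r)$, given by $\ddot s^r=u_j^r$ and $x^r(0)=x_0$, must stay within $O(\eta)$ of $x_k$ throughout round $k$.

**Proposition 3.** Let $0<\eta\le\delta\le1$ and $x_0\in\mathcal P_{-\delta}$. There is a reference generator with reserve $\delta$ whose states $x_k$ always form a winning play with margin $-\delta$.

## V. Approximation of the maximal reach-avoid set

The following is our main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\eta\ge\varepsilon^{1/3}$ and $\delta\le1$. In (ii) and (iii), let $\eta$ be a multiple of $h$.

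(i) If $\delta\ge\Gamma\eta$, then $\mathcal R_\varepsilon\subseteq\mathcal P_\delta$.

(ii) If the inertia is known and $\delta\ge\Gamma(\eta+h^2/\varepsilon)$, then
$$\mathcal P_{-\delta}\subseteq\mathcal R_{\varepsilon,h}\subseteq\mathcal R_\varepsilon\subseteq\mathcal P_\delta.\tag{5}$$

(iii) For general inertia, (5) holds if $\delta\ge\Gamma N\big(\eta+(h^2/\varepsilon)^{1/3}\big)$.

For known inertia, small $\varepsilon$ and $h\le\varepsilon^{2/3}$, the margin can thus be taken $O(\varepsilon^{1/3})$. The disturbance is not assumed small. Under the independent joint disturbances of Proposition 1(ii), the theorem shows that planning with a fixed torque reserve is optimal in the worst case, up to these margins. For correlated disturbances, as in Example 1, the game also uses the states with $D_\delta>A_\delta$.

The planar game is solved by backward induction. Let $\operatorname{Succ}(x)$ be the set of successors of $x$ in (3).

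**Algorithm 1** (test of $x_0\in\mathcal P_\delta$, for $|\delta|\le1$)

1. Evaluate $\mathcal C_\delta$, $D_\delta$, $A_\delta$ at $x_0$ and at the lattice points of $[-K-1,K+1]^2$.
2. Set $\mathcal W_k=\emptyset$ for $k\eta>K+1$.
3. For decreasing $k$, put $x$ in $\mathcal W_k$ if $(k\eta,x)\in\mathcal X_T^\delta$. Also put it in $\mathcal W_k$ if $(k\eta,x)\in\mathcal X^\delta$, $x\in\mathcal C_\delta$, and either
   - $D_\delta(x)\le A_\delta(x)$ and $\operatorname{Succ}(x)\cap\mathcal W_{k+1}\ne\emptyset$, or
   - $D_\delta(x)>A_\delta(x)$ and $\operatorname{Succ}(x)\subseteq\mathcal W_{k+1}$.
4. Return whether $x_0\in\mathcal W_0$.

To *decide the problem to accuracy $\delta$* means to distinguish two cases. In the first, $x_0\in\mathcal R_\varepsilon$. In the second, $x_0\notin\mathcal R_\varepsilon$ even after the torque limits, $\mathcal X$ and $\mathcal X_T$ are relaxed by $\delta$.

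**Corollary 1.** Let the inertia be known and $\Gamma\varepsilon^{1/3}\le\delta\le1$. The problem is decided to accuracy $\delta$ with $O(\delta^{-4})$ evaluations of the model, $O(N^2\delta^{-4})$ linear minimisations over $\Theta$, and $O(\delta^{-5})$ further operations and membership tests in $\mathcal X^{\delta/2}$ and $\mathcal X_T^{\delta/2}$.

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the exponent on this class of problems.

**Theorem 2.** For every fixed $\beta>0$, deciding the problem to accuracy $\varepsilon^{1/3+\beta}$ is NP-hard, with $N$ part of the input and $1/\varepsilon$ polynomially bounded in the input size. This holds for $K=5$, unit inertia, a straight path, no disturbance, boxes $\mathcal X$ and $\mathcal X_T$, and torque limits that are piecewise linear in $(s,v)$.

## VI. Controller design

### A. Digital implementation

Fix a reference generator. At sample $j$ of round $k$, write $z_k=z(x_k)$ and $\tau_j^r=\tau(x_k,u_j^r,\hat\theta_j)$. Let $e=q-\gamma(s^r)$, with sampled values $e_j,\dot e_j$. It remains to choose $\hat\theta_j$ and the applied torque $\tau_j$.

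*Known inertia.* Take any $\hat\theta_0\in\Theta$. After sample $j$, let $\hat\theta_{j+1}$ minimise
$$\Big\|\frac{\dot q((j+1)h)-\dot q(jh)}{h}-F(z_k,\tau_j,\theta)\Big\|$$
over $\theta\in\Theta$. With $\omega=\sqrt{\delta/\varepsilon}$, apply
$$\tau_j=\tau_j^r-M_L(\gamma(s_k))\big(\omega^2e_j+2\omega\xi_j\big),\qquad \xi_j=\dot e_j-hF(z_k,0,\hat\theta_j).\tag{6}$$

*General inertia.* Put $\rho^2=\varepsilon\delta/(16K(1+K^2))$, $\omega=\delta/(16K\rho)$ and $\zeta=\dot e+\omega e$. Let $\mathcal B_k$ be the torque box at $z_k$, tightened by $\delta/2$. Take $(\tau_j,\hat\theta_j)$ to be a saddle point of
$$\min_{\tau\in\mathcal B_k}\ \max_{\theta\in\Theta}\ \zeta(jh)^\top F(z_k,\tau,\theta).\tag{7}$$
One exists by the minimax theorem, since the payoff is affine in each variable.

**Proposition 4.** Use (6) under the conditions of Theorem 1(ii), or (7) under those of Theorem 1(iii). For every disturbance, and as long as the generator runs, the torque limits hold, $\|y\|\le\varepsilon$ and $\|x-x^r\|=O(\eta)$.

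### B. The fastest safe feedback

We now specialise to constraints of the type studied in [4].

**Assumption 4.** The sets do not depend on $t\in[-K,K]$, and their sections are
$$\mathcal X_T=[1,2]\times[v_-,v_+],\qquad \mathcal X=\mathcal X_T\cup\{0\le s\le1,\ \underline v(s)\le v\le\overline v(s)\}.$$
The speed bounds are $K$-Lipschitz, with $\underline v\ge2/K$ and $\underline v(1)\le v_-\le v_+\le\overline v(1)$. The facet $\{1\}\times[v_-,v_+]$ lies in $\mathcal C_{-1/K}$. For $-1/K\le\delta\le0$, each vertical slice of
$$\mathcal Y_\delta=\{x\in\mathcal C_\delta:\ 0\le s\le1,\ \underline v(s)-\delta\le v\le\overline v(s)+\delta\}$$
is an interval or empty.

A *profile* with margin $\delta$ is a Lipschitz function $r$ on some interval $[s,1]$, with graph in $\mathcal Y_\delta$ and $r(1)\in[v_--\delta,v_++\delta]$. It is a *$D$-profile* if $rr'\ge D_\delta$ almost everywhere along its graph, and an *$A$-profile* if $rr'\le A_\delta$.

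Let $Z_u^\delta(s)$ be the supremum of $r(s)$ over $D$-profiles, and $Z_l^\delta(s)$ the infimum over $A$-profiles. Each is the value of a scalar problem with no opponent. Define
$$\mathcal S_\delta=\{(s,v):\ Z_l^\delta(s)\le v\le Z_u^\delta(s),\ \text{ and } Z_l^\delta\le Z_u^\delta\text{ on }[s,1]\}.$$

The *greedy controller* uses (6) or (7) with the generator $x_k=x^r(k\eta)$ and
$$u_j^r=\begin{cases}\max\mathcal U_{-\delta}(x_k,\hat\theta_j),& v_k\le Z_u^{-2\delta}(\min\{s_k,1\}),\\ \min\mathcal U_{-\delta}(x_k,\hat\theta_j),&\text{otherwise.}\end{cases}\tag{8}$$
Its switching curve allows for the worst future disturbance. With (6), its acceleration exploits the present one.

**Theorem 3.** Let Assumptions 1–4 hold. Let $\eta,h,\delta$ be as in Theorem 1(ii) or (iii), with $\delta\le1/(3K)$.

(i) The greedy controller is safe from every state of $\mathcal S_{-2\delta}$. Every state of $\mathcal R_\varepsilon$ with $s\le1$ lies in $\mathcal S_\delta$.

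(ii) In the case of Theorem 1(ii), consider any competing controller that is safe from $x_0=(s_0,v_0)$, $s_0\le1$, when the torque limits, speed bounds and target speeds are tightened by $3\delta$. Let $\vartheta:[0,1]\to\Theta$ be $K$-Lipschitz. Let $v(s)$ and $\tilde v(s)$ be the speeds of the greedy and competing motions, each subject to $\theta=\vartheta(s)$ at its own position. Then
$$v(s)\ge\tilde v(s)-C\eta\qquad\text{for all }s\in[s_0,1].$$

The competitor may be designed with knowledge of $\vartheta$, as long as it remains safe for all disturbances. The greedy controller does not know $\vartheta$. Part (ii) is an analogue of Conjecture 1 of [12], with margins, against all causal controllers. It does not address the exact discretised statement made there.

**Corollary 2.** In Theorem 3, suppose the slacks are affine in $(u,v^2)$ on the relevant range of speeds, and that $\mathcal S_{-\delta_0}$ contains a state with $s=0$ for some $\delta_0\ge\Gamma\delta$. Then the parts of $\mathcal R_{\varepsilon,h}$ and $\mathcal R_\varepsilon$ with $s\le1$ are within Hausdorff distance $O(\delta/\delta_0)$ of $\mathcal S_0$.

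The first condition holds for frictionless rigid-body dynamics with constant limits and uncertain external forces.

## VII. A two degree of freedom example

Both terms of the margin in Theorem 1(ii) are needed, even for a smooth robot with constant limits. Consider the polar manipulator
$$(1+r^2)\ddot s+2r\dot r\dot s=\tau_1,\qquad \ddot r-r\dot s^2=\tau_2+\theta,$$
with $|\tau_1|\le1$, $|\tau_2|\le2$ and $|\theta|\le1$, following the circle $r=1$. Let
$$\mathcal X=[-5,5]\times[-1,2]\times[\tfrac12,2],\qquad \mathcal X_T=\mathcal X\cap\{s\ge1\}.\tag{9}$$
For small $|\delta|$ we have $\mathcal C_\delta=\{v^2\le1+\delta\}$ and $A_\delta=-D_\delta=(1+\delta)/2$.

**Proposition 5.** There is an absolute constant $c>0$ such that the following hold for $\varepsilon,\eta\le c$.

(i) If $0\le\delta<\varepsilon^{1/3}/8$, then $\mathcal R_\varepsilon\not\subseteq\mathcal P_\delta$.

(ii) If $\varepsilon^{2/3}/c\le h\le c\sqrt\varepsilon$ and $0\le\delta\le h^2/(10\varepsilon)$, then $\mathcal P_{-\delta}\not\subseteq\mathcal R_{\varepsilon,h}$.

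The range in (ii) is the one in which $h^2/\varepsilon$ is small but dominates $\varepsilon^{1/3}$.

## VIII. Conclusions

Under Assumptions 1–3, the phase plane describes what any causal controller can achieve on a disturbed manipulator near a path, up to a margin of order $\varepsilon^{1/3}$. The actuation level of [4] remains the right variable, once it is handed to the disturbance where the worst-case bounds cross. Improving the exponent is NP-hard when the torque limits may depend on the state.

Several restrictions remain. The controllers use exact state samples and may switch torque at every sample. The converse concerns time-varying disturbances, so for an unknown constant payload only the sufficiency statements apply. We do not know whether the sampling term in Theorem 1(iii) is sharp. The constants have not been optimised or evaluated numerically.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

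If $u\in\mathcal U_\delta(x,\theta)$, the torque $\tau(x,u,\theta)$ is bounded, and hence so is $\gamma'u+\gamma''v^2$. Applying the derivative of $\pi$ at $\gamma(s)$, which maps $\gamma'(s)$ to $1$, bounds $u$. For bounded $u$ the slacks are $O(1)$-Lipschitz in $x$, and the coefficients $a_i$ are bounded. This proves Lemma 1.

For known inertia, $a_i$ does not depend on $\theta$, and $g_i=c_i+\delta$ is affine in $\theta$. Thus
$$D_\delta=\max_{a_i>0}\max_\theta\frac{-g_i}{a_i},\qquad A_\delta=\min_{a_i<0}\min_\theta\frac{g_i}{|a_i|}.$$
Comparing each lower bound on $u$ with each upper bound, we find that $x\in\mathcal C_\delta$ exactly when
$$\min_\theta g_i\ge0\ \text{ for }a_i=0,\qquad \min_\theta\big(|a_{i'}|g_i+a_ig_{i'}\big)\ge0\ \text{ for }a_i>0>a_{i'}.$$
This gives (i). In (ii), the last minimum separates when the two slacks belong to different joints. For two slacks of the same joint, the condition holds by hypothesis for both the disturbed and the tightened robot. ∎

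### B. Proof of Proposition 2

*Step 0: estimates on safe motions.* On $[0,t^*]$ the quantities $\ddot q,\dot q,\ddot s,\ddot y$ are $O(1)$. Since $y(0)=\dot y(0)=0$, we may extend $y$ by zero to negative times. Taylor's formula on $[t-\eta,t]$ gives
$$\|\dot y(t)\|\le2\varepsilon/\eta+C\eta=O(\eta).$$
Insert $\ddot q=\gamma'\ddot s+\gamma''v^2+\ddot y$ in (1), and freeze the coefficients at a state $\bar x$ with $\|x(t)-\bar x\|\le r$, where $\eta\le r\le1$. For every slack, almost everywhere,
$$G_i(\bar x,\ddot s,\theta)+m_i\ddot y\ge-Cr.\tag{10}$$
Here $m_i$ is, up to sign, a row of $M_L(\gamma(\bar s),\theta)$, so $|m_iy|\le K\varepsilon$.

The policy simulates the given controller against a disturbance of its own making. We take $t_0=0$; for other $t_0$, keep the earlier disturbance fixed and shift the clock. Put $\sigma=\delta/3$.

At the start of round $k$ we maintain the following: the disturbance is defined on $[0,k\eta)$, $t^*\ge k\eta$, and
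$$\|x(i\eta)-x_i\|\le C_1\eta\qquad(i\le k).\tag{11}$$
The constant $C_1$ comes from Step 3 and does not depend on $\Gamma$.

*Step 1: the controller does not lose in round $k$.* Suppose it has not won. By (11), $(k\eta,x_k)\in\mathcal X^\delta$. This point is more than $\delta$ from $\mathcal X_T$, so $t^*>(k+1)\eta$ for every continuation of the disturbance. For large $\Gamma$, inequality (10) with $\bar x=x_k$ holds with right side $-\sigma/2$ during rounds $k$ and $k+1$, up to $t^*$.

Hold any $\theta$ constant during round $k$, and average (10) against the symmetric tent of unit mass on that round. The average of $\ddot y$ is
$$\frac4{\eta^2}\Big(y(k\eta)-2y\big((k+\tfrac12)\eta\big)+y\big((k+1)\eta\big)\Big),$$
which has norm at most $16\eta$. If $\sigma\ge32K\eta$, the average of $\ddot s$ therefore lies in $\mathcal U_\sigma(x_k,\theta)$. Hence $x_k\in\mathcal C_\sigma$.

*Step 2: the move and the simulated disturbance.* Call round $k$ *high* if $v_k\ge v(k\eta)$, and *low* otherwise. In a high round the policy enforces $u_k\le D_\delta(x_k)$, using (4).

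Put $u_k^\circ=D_{2\sigma}(x_k)-\eta$, and choose $\theta_k$ with $\min\mathcal U_{2\sigma}(x_k,\theta_k)>u_k^\circ$. Some slack, with coefficient $a$ and row $m$, is below $-2\sigma$ at $u_k^\circ$. The same slack is at least $-\sigma$ on the nonempty bounded set $\mathcal U_\sigma(x_k,\theta_k)$, which lies to the right of $u_k^\circ$. Hence $a\ge\sigma/C$.

Set $p_k=m/a$ and $b_k=1/|a|\le C/\eta$. By (10), whenever $\theta(t)=\theta_k$ in rounds $k$ and $k+1$,
$$\ddot s+p_k\ddot y\ge u_k^\circ+\sigma b_k.\tag{12}$$
In a low round the policy enforces $u_k\ge A_\delta(x_k)$. The same construction with $u_k^\circ=A_{2\sigma}(x_k)+\eta$ gives $a\le-\sigma/C$ and $\ddot s+p_k\ddot y\le u_k^\circ-\sigma b_k$.

Apply $\theta_0$ from time $t_0=0$. For $k\ge1$, consider the motion obtained by keeping $\theta_{k-1}$ during the first half of round $k$. The mean value theorem for the scalar function $(p_k-p_{k-1})y$ gives a time $t_k$ in that half with
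$$|(p_k-p_{k-1})\dot y(t_k)|\le4K\eta^2(b_k+b_{k-1}).\tag{13}$$
Switch to $\theta_k$ at $t_k$. By causality, this does not alter the motion up to $t_k$.

*Step 3: the gap stays small.* Let $V$ interpolate the values $v_i$ linearly in time, so that $|\dot V-u_i|\le\eta$ in round $i$. Put $\Delta=V-v$, which is $O(1)$-Lipschitz.

Suppose round $k$ is high, and let $k_0,\dots,k$ be the current run of high rounds. Then $\Delta((k+1)\eta)\ge-C\eta$. Also $\Delta(k_0\eta)\le C\eta$, because either $k_0=0$ or the preceding round was low. If $k_0=k$, it follows that $|\Delta((k+1)\eta)|\le C\eta$.

Let $k_0<k$. Lemma 1 bounds both $D_\delta(x_i)$ and $D_\delta(x_{i+1})$ by $D_{2\sigma}(x_i)-2\eta$. Hence $\dot V\le u_i^\circ$ while $\theta_i$ is applied within the run, and (12) gives
$$\frac{d}{dt}(\Delta-p_i\dot y)\le-\sigma b_i.\tag{14}$$
Each value $\theta_i$ is applied for at least $\eta/2$. The mean value theorem supplies $t'\in[t_{k_0},t_{k_0+1}]$ and $t''\in[t_k,(k+1)\eta]$ with
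$$|p_{k_0}\dot y(t')|\le4K\eta^2b_{k_0},\qquad |p_k\dot y(t'')|\le4K\eta^2b_k.$$
Integrate (14) from $t'$ to $t''$, using (13) at the switches:
$$\Delta(t'')-\Delta(t')\le8K\eta^2(b_{k_0}+b_k)+\sum_{k_0<i<k}\Big(8K\eta^2-\frac{\sigma\eta}2\Big)b_i.$$
The sum is nonpositive and the first term is $O(\eta)$. Since $\Delta$ is Lipschitz, $|\Delta((k+1)\eta)|\le C\eta$. Low rounds are symmetric.

The position error grows by $O(\eta^2)$ per round, and $(k+1)\eta<t^*\le K$. This proves (11) for $k+1$, with a constant $C_1$ that depends only on $K$. The controller never loses and the number of rounds is bounded, so it wins. ∎

### C. Proof of Proposition 3

The generator plays the game with margin $-\delta$ internally. It follows the winning policy, and makes the disturbance's moves itself.

If $v^r(k\eta)\ge v_k$, it enforces $u_k\ge D_{-\delta}(x_k)$ by (4), and returns
$$u_j^r=\min\mathcal U_{-\delta}(x_k,\hat\theta_j)\le D_{-\delta}(x_k).$$
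Otherwise it enforces $u_k\le A_{-\delta}(x_k)$ and returns the maximum.

In each round the speed gap either changes sign, and is then $O(\eta)$, or grows in absolute value by at most the rounding error $\eta^2$. There are $O(1/\eta)$ rounds. The speed gap is therefore always $O(\eta)$, and by summation so is the position gap. ∎

### D. Proof of Proposition 4

As long as $\|e\|,\|\dot e\|=O(\eta)$ and the torque lies in $\mathcal B_k$, we have $\|z-z_k\|=O(\eta)$. The torque is then admissible, and on sample $j$
$$\ddot e=F(z_k,\tau_j,\theta(t))-F(z_k,\tau_j^r,\hat\theta_j)+O(\eta).\tag{15}$$
By Assumption 2, $\|y\|\le(1+K^2)\|e\|$ and $\|x-x^r\|\le C(\|e\|+\|\dot e\|)$. It suffices to maintain
$$\|e\|\le\varepsilon/(1+K^2),\qquad \|\dot e\|\le\eta,\qquad \tau_j\in\mathcal B_k.\tag{16}$$

*Known inertia.* We use induction on the samples. By affinity, the mean of $\theta$ over sample $j$ has residual $O(\eta)$ in the fit defining $\hat\theta_{j+1}$. So does the minimiser.

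Put $w_j=F(z_k,0,\hat\theta_j)$ and $\nu_j=-\omega^2e_j-2\omega\xi_j$. Consecutive states $z_k$ differ by $O(\eta)$, so integrating (15) gives
$$\dot e_{j+1}-\dot e_j=h\big(\nu_j+w_{j+1}-w_j+O(\eta)\big).$$
The disturbance terms cancel in $\xi_j=\dot e_j-hw_j$. With $\zeta_j=\xi_j+\omega e_j$ we obtain
$$\zeta_{j+1}=(1-h\omega)\zeta_j+O(h\eta+h^2\omega),\qquad e_{j+1}=(1-h\omega)e_j+h\zeta_j+O(h^2).$$

The hypothesis on $\delta$ gives $h\omega\le1$ and $\mu:=\eta+h\omega\le2\delta/\sqrt\Gamma$. Also $e_0=0$ and $\zeta_0=O(h)$. Summing the geometric series yields
$$\|e\|\le\frac{C\mu}{\omega^2}\le\frac{C\varepsilon}{\sqrt\Gamma},\qquad \|\dot e\|\le\frac{C\mu}\omega\le C\sqrt{\frac{\varepsilon\delta}\Gamma},\qquad \|\nu_j\|\le C\mu\le\frac{C\delta}{\sqrt\Gamma}.$$
The first two bounds also hold between samples, since $h\le\mu/\omega$. The torque $\tau_j^r$ is at least $\delta$ inside the limits at $z_k$. For large $\Gamma$, (16) follows and the induction continues.

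*General inertia.* As long as $|\zeta|_2\le\rho$, the equation $\dot e=\zeta-\omega e$ gives
$$|e|_2\le\rho/\omega=\varepsilon/(1+K^2),\qquad |\dot e|_2\le2\rho\le\eta.$$
So (16) holds, and $\omega|\dot e|_2\le\delta/(8K)$.

Let $\zeta_j=\zeta(jh)\ne0$. The torque
$$\tau_j^r-\frac\delta{2K}M_L(\gamma(s_k),\hat\theta_j)\frac{\zeta_j}{|\zeta_j|_2}$$
lies in $\mathcal B_k$. The saddle property therefore gives, for every $\theta$,
$$\zeta_j^\top F(z_k,\tau_j,\theta)\le\zeta_j^\top F(z_k,\tau_j^r,\hat\theta_j)-\frac\delta{2K}|\zeta_j|_2.$$
By (15) and $\delta\ge\Gamma N\eta$, it follows that $\zeta_j^\top\dot\zeta\le-\delta|\zeta_j|_2/(4K)$. Also $|\dot\zeta|_2\le C\sqrt N$. Hence, for $0\le t\le h$, and also when $\zeta_j=0$,
$$|\zeta(jh+t)|_2^2\le|\zeta_j|_2^2-\frac{t\delta}{2K}|\zeta_j|_2+CNt^2.$$
The norm can exceed $|\zeta_j|_2$ during the sample only if $|\zeta_j|_2=O(Nh/\delta)$. Thus $|\zeta|_2\le CNh/\delta$ throughout. This is strictly less than $\rho$, because $\delta^3\ge\Gamma^3N^3h^2/\varepsilon$. So the bound $\rho$ is never reached. ∎

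### E. Proofs of Theorem 1 and Corollary 1

Part (i) is Proposition 2. For (ii) and (iii), let $x_0\in\mathcal P_{-\delta}$ and combine Propositions 3 and 4. During round $k$, the point $(t,x(t))$ is within $O(\eta)$ of $(k\eta,x_k)\in\mathcal X^{-\delta}$, so it lies in $\mathcal X$. When the play is won, it lies in $\mathcal X_T$ for the same reason. This proves Theorem 1.

For the corollary, let $\Gamma_0$ be the constant of Theorem 1 for the bound $K+1$. Run Algorithm 1 with margin $\delta/2$ and $\eta=\delta/(4\Gamma_0)$. By (i), it accepts every $x_0\in\mathcal R_\varepsilon$.

If it accepts, then $x_0$ wins the game of the $\delta$-relaxed problem with margin $-\delta/2$, since $\mathcal X^{\delta/2}\subseteq(\mathcal X^\delta)^{-\delta/2}$ and likewise for $\mathcal X_T$. By (ii), with $h$ small, the relaxed problem has a safe controller.

There are $O(\eta^{-4})$ lattice points and $O(\eta^{-1})$ rounds. Each $\operatorname{Succ}(x)$ is a vertical run of lattice points, so prefix sums evaluate Step 3 in constant time per point. Proposition 1(i) accounts for Step 1. ∎

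### F. Proof of Theorem 2

We reduce from 3-SAT with $n$ variables and $m$ clauses of three literals each. It suffices to treat $\beta\le2/3$. Put
$$\ell=(2500n)^{-\lceil1/\beta\rceil-1},\qquad \Lambda=1000n\ell,\qquad \varepsilon=\tfrac52\ell^2\Lambda.$$
Then $1/\varepsilon$ is polynomial in $n$, $\Lambda\le1/200$, and
$$\delta:=\varepsilon^{1/3+\beta}\le2500n\,\ell^{1+3\beta}\le\frac{\ell^2}{2\Lambda}.$$

Let $q=(s,y_1,\dots,y_m)$, $\ddot q=\tau$ and $\gamma(s)=(s,0,\dots,0)$. Take $x_0=(0,1)$ and the sets (9). Variable $j$ is given the tent $B_j(s)=(\ell-|s-10j\ell|)_+$, which has area $\ell^2$. Its two literals have the penalties
$$\min\{B_j(s),\ (3\ell\mp(v-1))_+\},$$
with the upper sign for the positive literal. Let $\varphi_i(s,v)$ be the sum of the three penalties of clause $i$, minus $\min\{1,(s-\Lambda)_+\}$. The limits are
$$|\ddot s|\le1,\qquad \varphi_i(s,v)\le\ddot y_i\le1.$$
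Assumptions 1–3 hold with $K=5$. Even with relaxed limits, $0.98\le v\le1.02$ until $s=\Lambda$.

*Satisfiable formulas.* Cross tent $j$ at speed $1+3\ell$ if variable $j$ is true, and at $1-3\ell$ otherwise. Changing between these speeds takes a distance $6\ell$, and the gaps between tents have length $8\ell$. After the last tent keep the speed constant.

Apply $\ddot y_i=\varphi_i$ until the first time with $s\ge\Lambda$ and $\dot y_i=0$, and apply zero afterwards. At most two literals of each clause are penalised, so $0\le\dot y_i\le2\ell^2/0.98$. This velocity is removed within time $3\ell$ after $s=\Lambda$. Thus
$$0\le y_i\le\frac{2\ell^2}{0.98}\Big(\frac\Lambda{0.98}+3\ell\Big)<\varepsilon,$$
and $x_0\in\mathcal R_\varepsilon$.

*Unsatisfiable formulas.* Take any motion that obeys the $\delta$-relaxed limits. It must pass $s=\Lambda$ before it reaches the relaxed target. Declare variable $j$ true if $v>1$ at $s=10j\ell$.

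Since $|dv/ds|\le2$, every false literal has penalty exactly $B_j$ along this motion. Some clause $i$ has three false literals. All tents lie in $s\le0.011\Lambda$, so at $s=\Lambda$,
$$y_i\ge\frac{3\ell^2}{1.02}\cdot\frac{0.989\Lambda}{1.02}-\frac\delta2\Big(\frac\Lambda{0.98}\Big)^2>2.58\,\ell^2\Lambda>\varepsilon.$$
The relaxed problem therefore has no safe controller. ∎

### G. Proofs of Theorem 3 and Corollary 2

*Necessity in (i).* Let $(s,v)$ be any state with $s\le1$ on a safe motion, up to time $t^*$. Proposition 2 gives a winning policy from it with margin $O(\eta)$. Let the disturbance enforce $u_k\ge D$ in every round, using (4).

The speeds are bounded away from zero. Hence the polygon through the $x_k$ is the graph of a function $r$, with $rr'=u_k+O(\eta)$ on its $k$th segment. It ends within $O(\eta)$ of a point $x^*$ of the target facet. Truncate it at $s=1$, or extend it linearly to $s=1$ with $rr'=D_0(x^*)+O(\eta)$. By Lemma 1 it is a $D$-profile with margin $O(\eta)\le\delta$.

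So $v\le Z_u^\delta(s)$, and symmetrically $v\ge Z_l^\delta(s)$. The motion passes through every later position up to $1$. All these states therefore lie in $\mathcal S_\delta$.

*Sufficiency in (i).* Write $Z_u,Z_l$ for the curves with margin $-2\delta$. The slices of $\mathcal Y_{-2\delta}$ are closed intervals, so over $[s_0,1]$ this set contains the strip between the curves. We show by induction that, while $s_k\le1$,
$$Z_l(s_k)-C\eta\le v_k\le Z_u(s_k)+C\eta.\tag{17}$$
By Lemma 1, (17) implies $x_k\in\mathcal C_{-\delta}$, so (8) is defined.

A $D$-profile has slope at least $-C$, and its restrictions are $D$-profiles. Hence
$$Z_u(s')\ge Z_u(s)-C(s'-s)\qquad(s'\ge s).\tag{18}$$
Suppose $v_k>Z_u(s_k)$, and let $k_0\ge1$ begin the current run of such indices. By (18), $v_{k_0}\le Z_u(s_{k_0})+C\eta$. Choose a $D$-profile $r$ with $v_{k_0}^2-r(s_{k_0})^2\le C\eta$. Throughout the run, $r(s_i)\le Z_u(s_i)<v_i$.

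Suppose $v_i^2-r(s_i)^2\le C\eta$ for some $i$ with $k_0\le i<k$. The slope bound and $r(s_{i+1})<v_{i+1}$ keep the graph of $r$ within $O(\eta)$ of $x_i$ on $[s_i,s_{i+1}]$. There Lemma 1 and (8) give
$$rr'\ge D_{-2\delta}(s,r)\ge D_{-\delta}(x_i)\ge u_j^r.$$
Thus $(v^r)^2-r^2$ does not increase in round $i$, and the bound passes to $i+1$ with the same constant. This proves the upper bound in (17). The lower bound is symmetric, because (8) selects the maximum whenever $v_i<Z_l(s_i)\le Z_u(s_i)$.

At the last index with $s_k\le1$, inequalities (17), (18) and the analogue of (18) for $Z_l$ place $v_k$ within $O(\eta)$ of $[v_-+2\delta,v_+-2\delta]$. The robot reaches $s=1$ within $O(1)$ further rounds. During these the reference stays within $O(\eta)$ of the strip, and hence in $\mathcal C_{-\delta}$. Proposition 4 now gives safety.

*Part (ii).* Necessity, applied to the tightened problem, shows that the competing motion stays in $\mathcal S_{-2\delta}$. So the greedy controller is safe from $x_0$, and $\tilde v\le Z_u$.

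Average the competing position against the tent on $[t,t+\eta]$, and call the result $\bar s(t)$. The disturbance varies by $O(\eta)$ on this window. The computation in Step 1 of Appendix B therefore gives
$$\ddot{\bar s}\in\mathcal U_{-3\delta+C\eta}\big((\bar s,\dot{\bar s}),\vartheta(\bar s)\big).$$
Regard $\dot{\bar s}$ as a function of position, and subtract a suitable constant of order $\eta$. We obtain an $O(1)$-Lipschitz function $r$, defined on $[s_0,1]$ except for end intervals of length $O(\eta)$, with
$$\tilde v-C\eta\le r\le Z_u,\qquad rr'\in\mathcal U_{-2\delta}\big((s,r),\vartheta(s)\big).$$

On the greedy motion, the fit analysed in Appendix D gives $F(z_k,0,\hat\theta_j)=F(z_k,0,\vartheta(s_k))+O(\eta)$ for $j\ge1$. As the inertia is known, the slacks at $\hat\theta_j$ and at $\vartheta(s_k)$ differ by $O(\eta)$.

Consider the rounds $k\ge1$ lying over the domain of $r$. At the first of them, $r^2-(v^r)^2=O(\eta)$, since both speeds are $v_0+O(\eta)$. A round that starts with $v_k\ge r(s_k)$ ends with this difference at most $C\eta$. If instead $0<r(s_k)^2-v_k^2\le C\eta$, then (8) selects the maximum. Lemma 1 gives $u_j^r\ge rr'$ throughout that round, so the difference does not increase.

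Hence $v^r\ge r-C\eta$. Proposition 4, and the Lipschitz bounds on the end intervals, give $v\ge\tilde v-C\eta$ on $[s_0,1]$.

*Corollary 2.* Let $r$ and $r_0$ be profiles of the same type on $[s,1]$, with margins $\delta$ and $-\delta_0$. Put $\alpha=C\delta/\delta_0\le1$, with $C$ large. The slacks are affine in $(u,v^2)$ for each $\theta$, and all speeds lie between $1/K$ and $K+1$. Therefore $\sqrt{(1-\alpha)r^2+\alpha r_0^2}$ is a profile of that type with margin $-2\delta$.

Every slice of $\mathcal S_{-\delta_0}$ over $[0,1]$ is nonempty. Combining a state of $\mathcal S_\delta$ in the same way with a state of that slice gives a state of $\mathcal S_{-2\delta}$ at distance $O(\alpha)$. All the sets in the corollary lie between $\mathcal S_{-2\delta}$ and $\mathcal S_\delta$. ∎

### H. Proof of Proposition 5

(i) Put $\mu=\varepsilon^{1/3}/8$ and $x_0=(0,\sqrt{1+\mu})$. For $\delta<\mu$ we have $x_0\notin\mathcal C_\delta$, so $x_0\notin\mathcal P_\delta$.

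Prescribe $\ddot s=-1/4$. Let $\ddot r=2\mu$ on $[0,16\mu)$, $\ddot r=-2\mu$ on $[16\mu,32\mu)$, and $\ddot r=0$ afterwards. Then $0\le r-1\le512\mu^3=\varepsilon$. The target is reached before time $2$, at admissible speeds, and until then
$$\ddot r\ge2\mu-t/4,\qquad r\dot s^2\le1+2\mu-t/4.$$
Thus $|\ddot r-r\dot s^2|\le1$, and the causal torque $\tau_2=\ddot r-r\dot s^2-\theta$ is admissible. So is $\tau_1=-1/2+O(\mu^2)$. Hence $x_0\in\mathcal R_\varepsilon$.

(ii) Put $\kappa=h^2/\varepsilon$ and $x_0=(0,\sqrt{1-\kappa/10})$. The choice $u_k=0$ shows that $x_0\in\mathcal P_{-\delta}$.

Suppose a sampled controller is safe from $x_0$. We use only times up to $13\varepsilon/h\le13c^3\kappa$, before which the target cannot be reached. On this interval $r\dot s^2$ is Lipschitz in time with an absolute constant. For small $c$ it is therefore at least $1-\kappa/5$.

Apply $\theta=-1$, and let $J=\lfloor8\varepsilon/h^2\rfloor+2$. Within a sample, $\ddot r$ varies by $O(h)$. If $\dot r(jh)<-h/2$ for all $1\le j\le J$, then $\dot r\le-h/4$ on $[h,Jh]$, and $r$ falls by more than $2\varepsilon$. So $\dot r(jh)\ge-h/2$ for some such $j$.

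Now change the disturbance to $+1$ from time $(j-1)h$ onwards. The torque on that sample is already fixed, so
$$\dot r(jh)\ge-h/2+2h-O(h^2)\ge h.$$
Afterwards $\ddot r\ge-\kappa/5$, whatever the torque. In the next $3\varepsilon/h$ time units, $r$ rises by at least $3\varepsilon-0.9\varepsilon>2\varepsilon$. This contradicts safety. ∎
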